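# Optimal Kernel for Multivariate Mode Estimation: A Dichotomy between Nonparametric and Parametric Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

For a $q$-th order kernel in $d$ dimensions, the usual bias–variance trade-off gives the kernel mode estimator a mean squared error of order $n^{-2q/(d+2q+2)}$. We show that, when $d\ge2$ and a full bandwidth matrix is optimized for the underlying density, this is only one of two generic behaviors. In the other, a fixed bandwidth matrix removes the smoothing bias exactly and the optimal error is of order $n^{-1}$, even for the Gaussian kernel and without any symmetry. One Taylor term of the density decides between the two. We specify the two cases completely for $q=2$ and for $d=2$, give a topological criterion in general, and show that the parametric case prevails in high dimensions. In the nonparametric case we determine the optimal non-negative kernel and its exact error, without assuming a radial or product structure.

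## 1 Introduction

The mode of a probability density function (PDF) is a location parameter that needs neither moments nor an ordering of the sample space. Its standard estimator is the kernel mode estimator (KME), the maximizer of a kernel density estimator (Parzen, 1962; Eddy, 1980; Romano, 1988; Mokkadem and Pelletier, 2003). The kernel and the bandwidth are customarily selected by minimizing the asymptotic mean squared error (AMSE), which consists of the squared asymptotic bias (AB) and a variance term.

In one dimension the best non-negative kernel is the Biweight kernel (Granovsky and Müller, 1991). Yamasaki and Tanaka (2023) obtained the multivariate counterpart within radial-basis kernels (RKs) and compared it with product kernels (PKs). They left open the optimization without such structural assumptions. They also found an obstacle to it: a linear transformation of the kernel can make the AB vanish for some PDFs but not for others. They determined when this happens for $(d,q)=(2,2)$, treated several special Taylor terms, and posed the general question.

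This paper addresses both problems. Our main finding is that the cancellation governs the optimal rate itself. Outside a null set of Taylor terms, either the AB cannot be cancelled and the classical rate is optimal, or the entire smoothing bias can be cancelled and the optimal rate is parametric.

Related effects are known for estimating the value of a PDF at a point. Terrell and Scott (1992) cancel the leading bias by a bandwidth matrix where the Hessian is indefinite, and Hazelton (1998) and Sain and Scott (2002) study zero-bias bandwidths with parametric error. Those arguments solve one scalar equation, whereas the mode requires $d$ polynomial equations to hold simultaneously on the positive definite cone. For the mode itself, the absence of bias at a fixed bandwidth is known under symmetry of the PDF (Chernoff, 1964; Chacón and Fernández Serrano, 2024).

Section 2.1 gives an expansion of the actual risk that is uniform in the bandwidth matrix. Section 2.2 states the dichotomy, and Section 2.3 specifies its two classes. Section 2.4 determines the optimal non-negative kernel. As in the classical theory, the optimal bandwidth depends on the PDF. Section 3 gives an example and shows how much of the gain remains when the bandwidth is estimated. Section 4 concludes, and the longer proofs are in the appendices.

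## 2 Optimal Bandwidth Matrix and Kernel for Kernel Mode Estimation

### 2.1 Basic Asymptotic Behaviors

Fix $d\ge2$ and an even order $q=2k\ge2$. A *form* is a real homogeneous polynomial on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\nabla^2$ for the Hessian, and $Z$ for a standard normal vector.

Let $X_1,\dots,X_n$ be an i.i.d. sample from $f$. For an invertible bandwidth matrix $H$, put
$$K_H(x)=\frac{K(H^{-1}x)}{|\det H|},\qquad f_n(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$
The KME $\theta_n$ is any measurable maximizer of $f_n$. We assume the following throughout.

**Assumption 1.**

1. The PDF $f$ has bounded continuous derivatives of orders $0,\dots,q+1$ and a unique global maximizer $\theta$. The matrix $A=\{\nabla^2f(\theta)\}^{-1}$ exists.
2. The kernel $K$ is Lipschitz, $\int K=1$, and $\int\{\|\nabla K(u)\|+(1+\|u\|^q)|K(u)|\}\,du<\infty$.
3. One has $\int Kg=0$ for all forms $g$ of degree $1,\dots,q-1$. There is $\mu\ne0$ such that $\int Kg=\mu\,\mathrm E[g(Z)]$ for all forms $g$ of degree $q$.

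The third condition holds for every $q$-th order RK, since both sides are then multiples of the spherical mean of $g$. For $q=2$, it holds for every non-negative kernel with mean zero after a linear change of variables, which $H$ absorbs. Linear transforms of RKs are called elliptic kernels.

Let $s(H)$ be the smallest singular value of $H$, and define
$$\mathcal H_n=\{H:\|H\|\le h_0,\ n|\det H|\,s(H)^4\ge\ln n\},\qquad \sigma_n^2(H)=\frac1{n|\det H|\,s(H)^2}.$$
Here $h_0\le1$ is any sufficiently small constant, depending on $f$ and $K$. For $H=hI$, the second restriction is weaker than the usual condition $nh^{d+4}/\ln n\to\infty$. No bound is placed on the condition number of $H$.

**Problem 1.** With $R_n(H)=\mathrm E[\min\{1,\|\theta_n-\theta\|^2\}]$, determine the optimal risk
$$R_n^*=\inf_{H\in\mathcal H_n}R_n(H).$$

The loss is truncated only to avoid moment conditions on $f$.

Let $p$ be the term of degree $q+1$ in the Taylor expansion of $f(\theta+\cdot)$. For $Q\succeq0$, define
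$$F_p(Q)=\mathrm E[\nabla p(Q^{1/2}Z)]=\frac1{2^kk!}\nabla(\nabla^\top Q\nabla)^kp.\tag{1}$$
Also put $f_H=K_H*f$ and $\mathcal V(K)=\int\nabla K\nabla K^\top$.

**Theorem 1.** *For $\|H\|\le h_0$, the function $f_H$ has a unique maximizer $\theta_H$. Let $A_H=\{\nabla^2f_H(\theta_H)\}^{-1}$ and $V_H=\mathrm{Cov}[\nabla K_H(\theta_H-X_1)]$. As $n\to\infty$, uniformly in $H\in\mathcal H_n$,*
$$R_n(H)=(1+o(1))\Bigl\{\|\theta_H-\theta\|^2+\frac{\operatorname{tr}(A_HV_HA_H)}n\Bigr\}\asymp\|\nabla f_H(\theta)\|^2+\sigma_n^2(H).\tag{2}$$
*For fixed $H$, $\sqrt n(\theta_n-\theta_H)$ converges in distribution to $\mathcal N(0,A_HV_HA_H)$. Moreover, as $\|H\|\to0$,*
$$\begin{aligned}\theta_H-\theta&=-(A+o(1))\nabla f_H(\theta),\\ \nabla f_H(\theta)&=\mu F_p(HH^\top)+o(\|H\|^q),\\ \operatorname{tr}(A_HV_HA_H)&=(1+o(1))f(\theta)\operatorname{tr}\{A\mathcal V(K_H)A\}.\end{aligned}\tag{3}$$

The proof is in Appendix A. The AB is thus $-\mu AF_p(HH^\top)$, in agreement with Yamasaki and Tanaka (2023, Section 2.5). Their derivation of the AMSE needs a twice differentiable kernel, which excludes the Biweight kernel. Theorem 1 removes that requirement.

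### 2.2 Dichotomy of Optimal Rate

The equation $F_p(Q)=0$ has $d$ components and $d(d+1)/2$ unknowns, but its solution must be positive definite. This leads to the following classes.

**Definition 1.** A form $p$ of degree $q+1$ is

- *cancellable* if $F_p(Q)=0$ for some $Q\succ0$;
- *skewed* if $F_p(Q)\ne0$ for every non-zero $Q\succeq0$;
- *balanced* if there are a compact set $\mathcal Q$ of positive definite matrices and $\epsilon>0$ such that every continuous $G:\mathcal Q\to\mathbb R^d$ with $\sup_{\mathcal Q}\|G-F_p\|<\epsilon$ has a zero.

If $F_p$ has a zero $Q\succ0$ at which its derivative is surjective, then $p$ is balanced. Indeed, $F_p$ has Brouwer degree $\pm1$ on a small $d$-dimensional disk through $Q$ that is transversal to the null space of the derivative.

The following is our main result. Its proof is in Appendix B.1.

**Theorem 2.**

*(i) If $p$ is skewed, then*
$$\lim_{n\to\infty}n^{\frac{2q}{d+2q+2}}R_n^*=\min_{\det P\ne0}J_K(P)>0,$$
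*where $J_K(P)=\mu^2\|AF_p(PP^\top)\|^2+f(\theta)\operatorname{tr}\{A\mathcal V(K_P)A\}$.*

*(ii) If $p$ is balanced, then for every small $h>0$ there is $Q_h$, in a fixed compact set of positive definite matrices, such that $H=hQ_h^{1/2}$ gives $\theta_H=\theta$ exactly. With this $H$ held fixed, $\sqrt n(\theta_n-\theta)$ is asymptotically normal with mean zero, and*
$$R_n^*\asymp n^{-1}.$$
*Every sequence $H_n\in\mathcal H_n$ with $\|H_n\|\to0$ has $R_n(H_n)/R_n^*\to\infty$.*

*(iii) The skewed forms and the balanced forms make up two disjoint, non-empty open sets. Their union has a Lebesgue-null complement in the space of forms of degree $q+1$.*

Although the hypothesis of (ii) involves only one Taylor term, its conclusion removes the bias to all orders. It needs no additional smoothness of $f$. In this case the optimal bandwidth does not tend to zero, so it cannot be found by the usual AMSE calculation.

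### 2.3 Specification of Two Classes

For second-order kernels the classification is a semidefinite feasibility problem. For $v\in\mathbb R^d$, let $T_v=\nabla^2\partial_vp$, where $\partial_v=v^\top\nabla$.

**Theorem 3.** *Let $q=2$. Then $p$ is*

1. *cancellable if and only if no $T_v$ is non-zero and positive semidefinite;*
2. *skewed if and only if $T_v\succ0$ for some $v$;*
3. *balanced if and only if $T_v$ is indefinite for every $v\ne0$.*

*Proof.* The map $F_p$ is linear and $v^\top F_p(Q)=\frac12\operatorname{tr}(T_vQ)$. Hence $\ker F_p$ and $\{T_v:v\in\mathbb R^d\}$ are orthogonal complements among symmetric matrices. By separation, a subspace contains no positive definite matrix exactly when its orthogonal complement contains a non-zero positive semidefinite matrix. Applying this to each of the two subspaces gives 1 and 2.

If every $T_v$ with $v\neq0$ is indefinite, then $p$ is cancellable and $F_p$ is surjective, so $p$ is balanced. Otherwise $T_v\succeq0$ for some $v\ne0$, and $F_p+\epsilon v$ has no positive definite zero for any $\epsilon>0$. ∎

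For $q\ge4$ the equations are nonlinear. In the plane they nevertheless reduce to counting sign changes. For a non-zero form $p$ on $\mathbb R^2$, let $\nu(p)$ be the number of lines through the origin across which $p$ changes sign. This number is odd.

**Theorem 4.** *Let $d=2$, let $q$ be any even order, and let $p\ne0$. Then*
$$p\text{ is cancellable}\iff p\text{ is balanced}\iff\nu(p)\ge3.$$
*Also, $p$ is skewed if and only if $\nu(p)=1$ and $p$ has no repeated real linear factor.*

The proof is in Appendix B.2. For $q=2$, the criterion for cancellability is Proposition 6 of Yamasaki and Tanaka (2023). Necessity of $\nu(p)\geq3$ is an instance of the Sturm–Hurwitz theorem. The converses of that theorem by Gluck (1971) and Tabachnikov (2007) also use a degree argument. They allow arbitrary diffeomorphisms of the circle, whereas only linear maps are available here.

In the plane, $\nu(p)\ge3$ makes the set $\{p<0\}$ disconnected. This suggests a sufficient condition that is valid for all $d$ and $q$; see Appendix B.3.

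**Theorem 5.** *Suppose that $\nabla p(x)\ne0$ for $x\ne0$ and that $\{x:p(x)<0\}$ is not contractible. Then $p$ is cancellable by a matrix of the form $Q=\eta I+xx^\top$ with $\eta>0$. If $K$ is an RK, all conclusions of Theorem 2(ii) hold, with $Q_h$ of this form.*

Thus it suffices to stretch the kernel in a single direction.

To compare the sizes of the two classes, we use the standard rotation-invariant Gaussian (Kostlan) measure on forms. Under it, the derivatives $\partial^\alpha p$ with $|\alpha|=q+1$ are independent $\mathcal N(0,\alpha!)$ variables. The next theorem is proved in Appendix B.4.

**Theorem 6.** *For each even $q$ there is $c>0$ such that, for all large $d$, a Kostlan form of degree $q+1$ is balanced with probability at least $1-e^{-cd^2}$.*

Finally, an easily checked criterion for all $(d,q)$ should not be expected. Recall that $\exists\mathbb R$ is the complexity class of the existential theory of the reals, and that it contains NP.

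**Proposition 1.** *Fix an even $q\ge4$. Deciding whether a form of degree $q+1$ with rational coefficients is cancellable, with $d$ part of the input, is $\exists\mathbb R$-complete.*

*Proof.* Membership follows by writing $Q=PP^\top+\delta I$ with $\delta>0$.

For hardness, we start from real solvability of a system of quadratic equations, which is $\exists\mathbb R$-complete (Schaefer and Štefankovič, 2017). Replace each unknown by $(t_i-t_i')/t_0$ and multiply each equation by $t_0^k$, using $k\ge2$. We obtain forms $\sum_\alpha c_\alpha t^\alpha$ of degree $k$, for which a common zero with positive coordinates is sought.

Let the list $g_1,\dots,g_M$ consist of the corresponding forms $\sum_\alpha c_\alpha x^{2\alpha}/\prod_i(2\alpha_i-1)!!$, together with all $x_i^{q-1}x_j$ for $i\ne j$. Put $p(x,y)=\sum_ly_lg_l(x)$.

Let $(X,Y)\sim\mathcal N(0,Q)$ with $Q\succ0$. If $F_p(Q)=0$, its $y$-components give $\mathrm E[g_l(X)]=0$ for all $l$. Since $\mathrm E[X_i^{q-1}X_j]=(q-1)!!\,Q_{ii}^{k-1}Q_{ij}$, the $X_i$ are independent. Their variances therefore form a positive common zero. Conversely, a positive common zero $t$ gives $F_p(\operatorname{diag}(t,1,\dots,1))=0$. ∎

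### 2.4 Optimal Kernel in Non-Negative Kernels

We now take $q=2$ and optimize over all non-negative kernels satisfying Assumption 1. The Biweight kernel is
$$B(x)=\kappa_d\{(1-\|x\|^2)_+\}^2,\qquad\kappa_d=\frac{\Gamma(d/2+3)}{2\pi^{d/2}}.$$
For $\Sigma\succ0$, define
$$\Phi(\Sigma)=\|AF_p(\Sigma)\|^2+c_df(\theta)\frac{\operatorname{tr}(A\Sigma^{-1}A)}{\sqrt{\det\Sigma}},\qquad c_d=\frac{16\kappa_d}{(d+6)^{d/2+2}}.$$

**Theorem 7.** *Let $K\ge0$.*

*(i) If $p$ is skewed, then $\Phi$ is strictly convex and has a unique minimizer $\Sigma_*$, and*
$$\lim_{n\to\infty}n^{\frac4{d+6}}R_n^*\ge\Phi(\Sigma_*).$$
*Equality holds if and only if $K$ is a linear transform of $B$. For $K=B$, the bound is attained by $H_n=n^{-1/(d+6)}\{(d+6)\Sigma_*\}^{1/2}$.*

*(ii) If $p$ is not skewed, then $n^{4/(d+6)}R_n^*\to0$.*

The proof is in Appendix C. No exceptional set appears here. By Theorem 3, non-negative kernels are confined to the classical rate exactly when some directional derivative of $f$ has a positive definite Hessian at the mode. In that case an elliptic Biweight kernel is strictly better than every other shape, including every transformed PK.

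## 3 Additional Discussion

### 3.1 Normal Mixtures

Both classes occur in simple models. Let $q=2$, and let $f$ be a mixture of $\mathcal N(0,a_1^{-1}I)$ and $\mathcal N(\lambda e_1,a_2^{-1}I)$ in which the first weighted component has the higher peak. As $\lambda\to\infty$, the mode is $te_1$ with $t\downarrow0$. Expanding both components and using $\nabla f(\theta)=0$ gives, up to a positive factor,
$$p(x)=\{a_2^2(\lambda-t)^2-a_1^2t^2\}x_1^3+3(a_1-a_2)x_1\|x\|^2.$$

By Theorem 3, the form $ax_1^3+bx_1(x_2^2+\dots+x_d^2)$ is skewed if $ab>0$ and balanced if $ab<0$. For well-separated components, the optimal risk is therefore of order $n^{-4/(d+6)}$ when the highest peak belongs to the narrower component. It is of order $n^{-1}$ when that peak belongs to the wider one.

### 3.2 Estimated Bandwidth Matrix

The matrix in Theorem 2(ii) depends on $f$, and minimax lower bounds (Tsybakov, 1990) prevent any estimator from matching it uniformly. Devroye and Lugosi (2000) found an analogous gap for variable-bandwidth density estimation. What remains with an estimated matrix is that the order of the kernel no longer limits the rate.

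Let $\beta\ge q+2$ be an integer. Suppose that $f$ has bounded continuous derivatives up to order $\beta$ and that $\int\|u\|^{\beta-1}|K(u)|\,du<\infty$. Put $h_n=n^{-1/(2\beta+d)}$, and let $p_j$ be the Taylor term of degree $j$ at $\theta$.

For $q+1\le j<\beta$, take pilot estimates $\hat p_j$ that are independent of the sample and have coefficient errors $O_P(h_n^{\beta-j})$. These are the standard rates of kernel derivative estimates at a preliminary mode estimate, and are available by sample splitting. Define
$$\hat b(H)=\sum_{j=q+1}^{\beta-1}\int K(u)\nabla\hat p_j(-Hu)\,du,$$
and let $\hat H$ minimize $\|\hat b(H)\|^2+\|H\|^{2\beta-2}+\sigma_n^2(H)$ over $\mathcal H_n$.

**Proposition 2.** *If $p$ is balanced, the KME with bandwidth matrix $\hat H$ satisfies*
$$\|\theta_n-\theta\|=O_P\bigl(n^{-\frac{\beta-1}{2\beta+d}}\bigr).$$
*No estimator has a faster rate uniformly over the PDFs with balanced Taylor term in a $C^\beta$-neighborhood of $f$.*

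*Proof.* Taylor's theorem gives, uniformly in $H$,
$$\|\hat b(H)-\nabla f_H(\theta)\|\le O_P(1)\max\{h_n,\|H\|\}^{\beta-1}.$$
The criterion is therefore $O_P(h_n^{2\beta-2})$ at the matrix $h_nQ_{h_n}^{1/2}\in\mathcal H_n$ of Theorem 2(ii), and hence also at $\hat H$. It follows that $\|\hat H\|=O_P(h_n)$, and that $\sigma_n(\hat H)$ and $\|\nabla f_{\hat H}(\theta)\|$ are $O_P(h_n^{\beta-1})$. Now apply (2) conditionally on the pilot estimates.

For the lower bound, take a smooth, odd, compactly supported $\psi$ with small $C^\beta$-norm and $\nabla\psi(0)\ne0$. The PDFs $f+h_n^\beta\psi((\cdot-\theta)/h_n)$ converge to $f$ in $C^{q+1}$, so their Taylor terms are eventually balanced. Their modes lie at distance at least $ch_n^{\beta-1}$ from $\theta$, and their $\chi^2$-divergence from $f$ is $O(1/n)$. Le Cam's two-point bound completes the proof. ∎

In particular, the Gaussian kernel attains the minimax rate for every integer $\beta\ge4$ in the balanced case. In the skewed case, any choice from $\mathcal H_n$ made with an independent pilot has risk at least $R_n^*$, however smooth $f$ is.

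## 4 Conclusion

We have determined the optimal risk of the multivariate KME over bandwidth matrices for almost every Taylor term. Its rate is either the classical one or the parametric one. The deciding condition is semidefinite for second-order kernels, is a count of sign changes in the plane, and has a topological sufficient version in general. Among non-negative kernels, an elliptic Biweight kernel is optimal whenever the classical rate applies.

The exact rates on the exceptional null set, where further Taylor terms can matter, are not determined here. Neither is the behavior of bandwidth matrices outside $\mathcal H_n$.

## Appendix A. Proof of Asymptotic Behaviors of Kernel Mode Estimation

We prove Theorem 1 by the usual peeling and linearization scheme for M-estimators (van der Vaart and Wellner, 1996). Sobolev inequalities supply the uniformity in $H$. Constants $c,C>0$ do not depend on $n$ or $H$. Write $D=|\det H|$, $s=s(H)$ and $\sigma=\sigma_n(H)$.

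**Step 1: the smoothed PDF.** Since $f$ is integrable and uniformly continuous, it vanishes at infinity. The function $f_H(x)=\int K(u)f(x-Hu)\,du$ and its first two derivatives differ from those of $f$ by $O(\|H\|)$ uniformly, and its third derivatives are uniformly bounded.

For small $h_0$, therefore, $f_H$ is uniformly strongly concave on a fixed ball around $\theta$ and has a unique global maximizer $\theta_H$. This maximizer tends to $\theta$ as $\|H\|\to0$, and
$$\|\theta_H-\theta\|\le\tfrac12,\qquad f_H(\theta_H)-f_H(x)\ge c\min\{1,\|x-\theta_H\|^2\}.\tag{A.1}$$

Integrating $\nabla^2f_H$ from $\theta$ to $\theta_H$ gives the first line of (3). For the second, expand $\nabla f(\theta-Hu)$ to degree $q$, use the moment conditions, and apply dominated convergence to the remainder.

Since $\mathrm E[\nabla K_H(\theta_H-X_1)]=\nabla f_H(\theta_H)=0$, we have
$$V_H=D^{-1}H^{-\top}\Bigl\{\int\nabla K(u)\nabla K(u)^\top f(\theta_H-Hu)\,du\Bigr\}H^{-1}.$$
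The matrix in braces tends to $f(\theta)\mathcal V(K)$. This limit is positive definite, because a non-zero integrable function cannot be constant along a direction. This proves the third line of (3), and also $n^{-1}\operatorname{tr}(A_HV_HA_H)\asymp\sigma^2$.

**Step 2: moments of the noise.** Consider an arbitrary sequence $H\in\mathcal H_n$. Then $nD\ge1$ eventually, and $\sigma\le\sigma/s\le(\ln n)^{-1/2}$.

Let $g$ be bounded and integrable, and put $w=|g|_H*f$. The sup-norm and the integral of $w$ are bounded uniformly in $H$. For $m\ge2$, Rosenthal's inequality gives
$$\mathrm E\Bigl|\frac1n\sum_ig_H(x-X_i)-(g_H*f)(x)\Bigr|^m\le C\Bigl\{\Bigl(\frac{w(x)}{nD}\Bigr)^{m/2}+\frac{w(x)}{(nD)^{m-1}}\Bigr\}\le\frac{Cw(x)}{(nD)^{m/2}}.$$
Apply this to $K$ and its partial derivatives, noting that $\nabla K_H=H^{-\top}(\nabla K)_H$. For the Lipschitz function $W=f_n-f_H$ we obtain
$$\mathrm E\bigl[|W(x)|^m+\|\nabla W(x)\|^m\bigr]\le C\sigma^m\bar w(x),\tag{A.2}$$
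where $\bar w$ again has uniformly bounded sup-norm and integral.

Fix $m>d$. The Sobolev and Morrey inequalities state that
$$\|u\|_\infty^m\le C\int(|u|^m+\|\nabla u\|^m),\qquad\sup_{x\in U_r}|u(x)-u(\theta_H)|^m\le\frac{Cr^m}{|U_r|}\int_{U_r}\|\nabla u\|^m,\tag{A.3}$$
where $U_r$ is the ball of radius $r$ around $\theta_H$. Together with (A.2), they yield
$$\mathrm E\|W\|_\infty^m\le C\sigma^m,\qquad\mathrm E\sup_{U_r}|W-W(\theta_H)|^m\le C(r\sigma)^m.\tag{A.4}$$

**Step 3: localization.** Put $y_n=\theta_n-\theta_H$. Since $f_n(\theta_n)\ge f_n(\theta_H)$, the bounds (A.1) and (A.4) and Markov's inequality give
$$\Pr(\|y_n\|>\tfrac12)\le C\sigma^m,\qquad\Pr(\tfrac r2<\|y_n\|\le r)\le C(\sigma/r)^m\quad(r\le1).$$
Let $\bar y_n=y_n\mathbf 1_{\|y_n\|\le1/2}$. Summing over dyadic shells gives $\Pr(\|\bar y_n\|>t\sigma)\le Ct^{-m}$. Thus $y_n=O_P(\sigma)$, and $\|\bar y_n/\sigma\|^2$ is uniformly integrable because $m>2$.

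**Step 4: linearization.** Let $\xi=\nabla W(\theta_H)$, which has mean zero and covariance $V_H/n$. For fixed $t$ and $x\in U_{t\sigma}$,
$$\mathrm E\|\nabla W(x)-\xi\|^2\le\sigma^2\|f\|_\infty\sup_{\|a\|\le t\sigma/s}\int\|\nabla K(u+a)-\nabla K(u)\|^2\,du=o(\sigma^2),$$
by continuity of translation in $L^2$. The Cauchy–Schwarz inequality and (A.2) with exponent $2m-2$ then give $\mathrm E\|\nabla W(x)-\xi\|^m=o(\sigma^m)$, uniformly on $U_{t\sigma}$.

Apply the second inequality of (A.3) to $W(x)-\xi^\top x$, and expand $f_H$. Uniformly in $\|y\|\le t\sigma$,
$$f_n(\theta_H+y)-f_n(\theta_H)=\xi^\top y+\tfrac12y^\top A_H^{-1}y+o_P(\sigma^2).$$
The quadratic function on the right is uniformly strongly concave, with maximizer $-A_H\xi=O_P(\sigma)$. Comparing its values there and at $y_n$ shows that $y_n=-A_H\xi+o_P(\sigma)$. For fixed $H$, the central limit theorem now gives the asymptotic normality.

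By uniform integrability, $\mathrm E\|\bar y_n+A_H\xi\|^2=o(\sigma^2)$. With $b=\theta_H-\theta$, it follows that
$$R_n(H)=\mathrm E\|b+\bar y_n\|^2+O(\sigma^m)=\|b\|^2+\mathrm E\|A_H\xi\|^2+o(\|b\|\sigma+\sigma^2).$$
Since the sequence $H$ was arbitrary, this proves (2). ∎

## Appendix B. Theories on Bias Cancellation

### B.1 Proof of Theorem 2

*(i)* By compactness and homogeneity, $\|F_p(Q)\|\asymp\|Q\|^k$ for $Q\succeq0$. For small $h_0$, Theorem 1 then gives
$$R_n(H)\asymp\|H\|^{2q}+\sigma_n^2(H).$$
Put $h_n=n^{-1/(d+2q+2)}$. Then $R_n^*\le R_n(h_nI)=O(h_n^{2q})$.

Any $H\in\mathcal H_n$ with risk of this order has $\|H\|\le Ch_n$ and
$$\|H\|^{d-1}s(H)^3\ge|\det H|\,s(H)^2\ge ch_n^{d+2}.$$
Hence $H/h_n$ stays in a compact set of invertible matrices. The same estimates show that $J_K$ attains its minimum. On every such compact set, $h_nP\in\mathcal H_n$ eventually, and $h_n^{-2q}R_n(h_nP)\to J_K(P)$ uniformly by Theorem 1. This proves (i).

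*(ii)* By (3), the continuous maps
$$G_h(Q)=\mu^{-1}h^{-q}\nabla f_{hQ^{1/2}}(\theta)\tag{B.1}$$
converge to $F_p$ uniformly on compact sets of positive definite matrices. For small $h$, the map $G_h$ therefore has a zero $Q_h\in\mathcal Q$. The first line of (3) gives $\theta_H=\theta$ for $H=hQ_h^{1/2}$. This fixed $H$ eventually belongs to $\mathcal H_n$. The remaining assertions follow from Theorem 1 and $\sigma_n^2(H)\ge n^{-1}\|H\|^{-d-2}$.

*(iii)* Openness and disjointness follow from the definitions.

We first note that, for each non-zero $Q\succeq0$, the linear map $p\mapsto F_p(Q)$ is onto $\mathbb R^d$. Indeed, for $v\ne0$, the quantity $v^\top F_p(Q)$ is a positive multiple of $g(\nabla)p$ with $g(x)=(v^\top x)(x^\top Qx)^k\ne0$, and $g(\nabla)g>0$.

Let $\mathcal C$ be the set of cancellable forms. It is semialgebraic by the Tarski–Seidenberg theorem, so its boundary is null (Bochnak et al., 1998).

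Suppose that $p$ is not skewed, so that $F_p(Q)=0$ for a non-zero $Q\succeq0$. Choose a $d$-dimensional space of forms on which $r\mapsto F_r(Q)$ is invertible. For small $\epsilon>0$, the equation
$$F_r(Q+\epsilon I)=-F_p(Q+\epsilon I)$$
has a solution $r_\epsilon$ in this space, and $r_\epsilon\to0$. Since $p+r_\epsilon\in\mathcal C$, the form $p$ lies in the closure of $\mathcal C$. Consequently, almost every form is skewed or cancellable.

The surjectivity above also shows that $(p,Q)\mapsto F_p(Q)$ is a submersion for $Q\succ0$. By the parametric version of Sard's theorem, zero is a regular value of $F_p$ on $\{Q\succ0\}$ for almost every $p$. Hence almost every cancellable form is balanced.

It remains to show that both sets are non-empty. The form $x_1\|x\|^q$ is skewed, because its derivative in $x_1$ is positive away from the origin.

Next write $x=(x_1,x')$ and consider $x_1(x_1^2-\|x'\|^2)\|x\|^{q-2}$. Its gradient vanishes only at the origin. It is positive on the punctured cone $x_1=-\|x'\|/2$, and negative at $-e_1$ and at $e_1/2+e_2$, which lie on opposite sides of that cone. These properties persist under small perturbations and make $\{p<0\}$ disconnected. By Theorem 5, whose proof does not use (iii), the set $\mathcal C$ has an interior point. It therefore contains balanced forms. ∎

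### B.2 Proof of Theorem 4

Write $\nu=\nu(p)$ and factor $p=\ell_1\cdots\ell_\nu g$. Here the linear forms $\ell_i(x)=a_i^\top x$ are pairwise independent, and $g$ is a non-zero, non-negative form.

For $X\sim\mathcal N(0,Q)$, Gaussian integration by parts gives $\mathrm E[Xp(X)]=QF_p(Q)$. If $\nu=1$ and $Q\succ0$, then $\mathrm E[\ell_1(X)p(X)]>0$, so $p$ is not cancellable.

The matrices $Q\succeq0$ of trace one form a closed disk $\mathcal D$, whose boundary consists of the matrices $xx^\top$ with $\|x\|=1$. By (1),
$$F_p(xx^\top)=(q-1)!!\,\nabla p(x).\tag{B.2}$$
Thus $F_p$ has a boundary zero exactly when $p$ has a repeated real linear factor. All assertions will follow once we show that $\nu\ge3$ implies that $p$ is balanced. Consider the homotopy
$$p_t=\ell_1\cdots\ell_\nu\{(1-t)g+t\|x\|^{q+1-\nu}\},\qquad0\le t\le1.$$

**Step 1: interior zeros stay away from the boundary.** Suppose instead that $F_{p_{t_j}}(Q_j)=0$ with $Q_j\succ0$ and $Q_j\to ee^\top\in\partial\mathcal D$.

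For any form $r$, we have $F_{r\circ P}(I)=P^\top F_r(PP^\top)$. Hence the forms $r_j=p_{t_j}\circ Q_j^{1/2}$ satisfy $F_{r_j}(I)=0$. Normalize each of the $\nu+1$ factors of $r_j$ to have norm one, and pass to a convergent subsequence. The limit is a form $r=\tilde\ell_1\cdots\tilde\ell_\nu\tilde g$ with non-zero factors, $\tilde g\ge0$, and $F_r(I)=0$.

Now $Q_j^{1/2}a_i\to(e^\top a_i)e$, and at most one $a_i$ is orthogonal to $e$. So at least $\nu-1$ of the $\tilde\ell_i$ are multiples of $e^\top x$. Since $\nu-1$ is even, $\nu(r)=1$. This contradicts $F_r(I)=0$.

Therefore all interior zeros of all the $F_{p_t}$ lie in the interior of one smaller closed disk $\mathcal D'\subset\operatorname{int}\mathcal D$.

**Step 2: the winding number.** The form $p_1$ has no repeated real factor, so $F_{p_1}$ has no zero on $\partial\mathcal D$. By Step 1, the winding number of $F_p$ on $\partial\mathcal D'$ equals that of $F_{p_1}$ on $\partial\mathcal D$.

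Identify $\mathbb R^2$ with $\mathbb C$, and put $u(\phi)=p_1(e^{i\phi})$. The boundary $\partial\mathcal D$ is traversed once as $\phi$ increases by $\pi$, and
$$\nabla p_1(e^{i\phi})=e^{i\phi}\{(q+1)u(\phi)+iu'(\phi)\}.$$
The expression in braces meets the imaginary axis exactly at the $\nu$ simple zeros of $u$, and crosses it clockwise each time. It ends at the negative of its initial value. Its argument thus changes by $-\nu\pi$.

By (B.2), the winding number is $(1-\nu)/2\ne0$. Every continuous map close enough to $F_p$ on $\mathcal D'$ has the same winding number, and hence has a zero. ∎

### B.3 Proof of Theorem 5

The following lemma is an application of the deformation argument of Morse theory (Milnor, 1963).

**Lemma B.1.** *Under the hypotheses of Theorem 5, there is $\epsilon>0$ with the following property. If $\Psi\in C^1(\mathbb R^d)$ satisfies $\|\nabla\Psi-\nabla p\|<\epsilon$ on the closed unit ball, then $\Psi$ has a critical point in that ball.*

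*Proof.* Suppose that $\Psi$ has none. After mollifying and adding a constant, we may assume that $\Psi$ is smooth and $\Psi(0)=0$. Then $|\Psi-p|\le\epsilon$ on the ball.

Fix a smooth cutoff $\chi$ that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Put $\tilde\Psi=p+\chi(\Psi-p)$. Since $\|\nabla p(x)\|\ge c\|x\|^q$, a small $\epsilon$ makes $\|\nabla\tilde\Psi\|$ bounded away from zero for $\|x\|\ge1/2$. By supposition, the same holds for $\|x\|\le1/2$.

The vector field $-\nabla\tilde\Psi/\|\nabla\tilde\Psi\|^2$ is therefore smooth and bounded, and its flow decreases $\tilde\Psi$ at unit speed. Stopping the flow at level $-L$ gives a deformation retraction of $\mathbb R^d$ onto $\{\tilde\Psi\le-L\}$.

For large $L$, this set equals $\{p\le-L\}$, which is homotopy equivalent to $\{p<0\}$ by homogeneity. So $\{p<0\}$ is contractible, a contradiction. ∎

The point of the theorem is that the bias is a gradient field in the stretching vector $x$. By (1), the map $x\mapsto F_p(\eta I+xx^\top)$ is a linear combination of the fields $\nabla(x^\top\nabla)^{2j}\Delta^{k-j}p$, where $\Delta$ is the Laplacian and all operators act on $p$. Each of these is the gradient in $x$ of $(x^\top\nabla)^{2j+1}\Delta^{k-j}p/(2j+1)$.

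As $\eta\to0$, the map converges to $(q-1)!!\,\nabla p(x)$ uniformly on the unit ball. Fix $\eta>0$ so small that, after division by $(q-1)!!$, the error is below $\epsilon/2$. Lemma B.1 then gives a zero, which proves cancellability.

Now let $K$ be an RK. We claim that the exact bias $x\mapsto\nabla f_H(\theta)$, with $H=h(\eta I+xx^\top)^{1/2}$, is also a gradient field.

The Fourier transform of $K$ has the form $\varphi(\|\omega\|^2)$ with $\varphi$ continuous. If $f(y)$ is replaced by $e^{i\omega^\top y}$, the field becomes
$$i\omega\,e^{i\omega^\top\theta}\,\varphi\bigl(h^2\eta\|\omega\|^2+h^2(\omega^\top x)^2\bigr).$$
This is $\omega$ times a function of $\omega^\top x$, so its integral around every closed curve vanishes. By Fourier inversion, the same is true when $f$ is replaced by a smooth compactly supported function. Our $\nabla f$ is a bounded pointwise limit of gradients of such functions, so dominated convergence proves the claim.

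With $G_h$ as in (B.1), Lemma B.1 now applies to $x\mapsto G_h(\eta I+xx^\top)/(q-1)!!$ for every small $h$. Thus $G_h$ has a zero $Q_h=\eta I+xx^\top$ with $\|x\|\le1$. The rest is as in the proof of Theorem 2(ii). ∎

### B.4 Proof of Theorem 6

Constants in this subsection depend only on $q$, and $d$ is large. By Theorem 2(iii), it suffices to show that $p$ is cancellable with the stated probability.

For a form $g$, let $[g]^2=g(\nabla)g$. If $g$ has degree $q+1$, then $g(\nabla)p\sim\mathcal N(0,[g]^2)$. For forms of degrees $a$ and $b$, Bombieri's inequalities (Beauzamy et al., 1990) read
$$[g][g']\le[gg']\le\binom{a+b}a^{1/2}[g][g'].\tag{B.3}$$
Also $[v^\top x]=\|v\|$, and $[x^\top Ex]^2=2\operatorname{tr}(E^2)$ for symmetric $E$. Put $N=d^{k/2+1}$, and define the multilinear Gaussian form
$$\Lambda(v;E_1,\dots,E_k)=\partial_v\prod_{i=1}^k(\nabla^\top E_i\nabla)\,p.$$

**Step 1: an upper bound.** When $\|v\|\le1$ and all $\|E_i\|\le1$, (B.3) bounds the variance of $\Lambda$ by $Cd^k$. Take $1/(2k+2)$-nets of these $k+1$ unit balls. Their product has at most $e^{Cd^2}$ points, and by multilinearity the supremum of $|\Lambda|$ is at most twice its maximum over them. Thus, with probability at least $1-e^{-d^2}$,
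$$|\Lambda(v;E_1,\dots,E_k)|\le C_1N\|v\|\prod_i\|E_i\|\quad\text{for all arguments}.\tag{B.4}$$

**Step 2: the linear part.** Define a linear map $L$ and symmetric matrices $M_v$ by
$$v^\top L(E)=\Lambda(v;E,I,\dots,I)=\operatorname{tr}(EM_v).$$
For $\|v\|=1$, (B.3) shows that the covariance operator of $M_v$ lies between $cd^{k-1}$ and $Cd^{k-1}$ times the identity. In distribution, $M_v$ is therefore $\sqrt{cd^{k-1}}\,S$ plus an independent centered matrix, where $S$ is a standard Gaussian symmetric matrix.

Let $\|\cdot\|_*$ be the nuclear norm. We have $\mathrm E\|S\|_*\ge cd^{3/2}$, because $\|S\|_*\ge\operatorname{tr}(S^2)/\|S\|$, while $\operatorname{tr}(S^2)\ge cd^2$ and $\|S\|\le C\sqrt d$ with high probability. Jensen's inequality gives $\mathrm E\|M_v\|_*\ge3c_1N$ for some $c_1>0$.

The nuclear norm is $\sqrt d$-Lipschitz with respect to the Frobenius norm. Gaussian concentration therefore yields
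$$\Pr(\|M_v\|_*<2c_1N)\le\exp(-cN^2/d^k)=e^{-cd^2}.$$
On the event (B.4), the map $v\mapsto\|M_v\|_*$ is $C_1N$-Lipschitz. Take a union bound over a net of the sphere with $e^{Cd}$ points. Outside an event of probability $e^{-cd^2}$, we obtain $\|M_v\|_*\ge c_1N$ for every unit $v$.

Since $\|M_v\|_*$ is the support function of the compact convex set $\{L(E):\|E\|\le1\}$, that set contains the ball of radius $c_1N$ around the origin.

**Step 3: a fixed point.** Let $\tilde F=2^kk!\,F_p$, so that $v^\top\tilde F(Q)=\Lambda(v;Q,\dots,Q)$. Put $\epsilon=\min\{1/2,\,c_1/(2^{k+1}C_1)\}$.

The Gaussian vector $\tilde F(I)$ has covariance at most $Cd^kI$. Hence $\|\tilde F(I)\|\le c_1\epsilon N/2$ outside an event of probability $e^{-cd^2}$. For $\|E\|\le\epsilon$, expanding and using (B.4) gives
$$\|\tilde F(I+E)-kL(E)\|\le\|\tilde F(I)\|+2^kC_1\epsilon^2N\le c_1\epsilon N.$$
By Step 2, the set-valued map
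$$E\mapsto\{E':\|E'\|\le\epsilon,\ kL(E')=kL(E)-\tilde F(I+E)\}$$
has non-empty convex values on $\{\|E\|\le\epsilon\}$. Its graph is closed, so Kakutani's theorem gives a fixed point $E$. Then $F_p(I+E)=0$ and $I+E\succ0$. ∎

## Appendix C. Theories on Optimal Non-Negative Kernel

The next lemma is a matrix version of the perturbation argument used by Gasser et al. (1985) and, for RKs, by Yamasaki and Tanaka (2023). It resembles the generalized Cramér–Rao inequalities of Lutwak et al. (2012).

**Lemma C.1.** *Let $K$ be a Lipschitz PDF with $\nabla K\in L^2$ and finite $\Sigma=\int xx^\top K(x)\,dx$. Then*
$$\mathcal V(K)\succeq c_d(\det\Sigma)^{-1/2}\Sigma^{-1},$$
*with equality if and only if $K=B_P$ with $PP^\top=(d+6)\Sigma$.*

*Proof.* Both sides transform in the same way under linear maps. We may therefore assume that $\Sigma=I/(d+6)$, which is the second-moment matrix of $B$.

For a unit vector $v$, the function $\partial_vB$ is Lipschitz, and $\partial_v^2B=g\mathbf 1_{\|x\|<1}$ almost everywhere, where
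$$g(x)=\kappa_d\{4(\|x\|^2-1)+8(v^\top x)^2\}.$$
In particular, $\int(\partial_vB)^2=-\int gB=16\kappa_d/(d+6)$. So $B$ attains equality.

The moments of $K$ and $B$ of degrees zero and two agree, so $\int g(K-B)=0$. Integration by parts gives
$$\int\partial_vB\,\partial_v(K-B)=-\int_{\|x\|<1}g(K-B)=\int_{\|x\|\ge1}gK\ge0.$$
Hence
$$v^\top\{\mathcal V(K)-\mathcal V(B)\}v\ge\int\{\partial_v(K-B)\}^2,$$
which proves the inequality and the equality case. ∎

*Proof of Theorem 7.* *(i)* The kernel $K_P$ has second-moment matrix $\Sigma=\mu PP^\top$, and $F_p$ is linear. Lemma C.1 thus gives $J_K(P)\ge\Phi(\Sigma)$. Since $A$ is invertible, equality holds exactly when $K_P$ is a linear transform of $B$. Theorem 2(i), applied to $K$ and to $B$, now gives the existence of $\Sigma_*$, the bound, its equality case, and the stated bandwidth matrix.

For convexity, note that $\Sigma\mapsto1/(a^\top\Sigma^{-1}a)=\min_{z:a^\top z=1}z^\top\Sigma z$ is positive and concave for $a\ne0$. Hence $a^\top\Sigma^{-1}a$ is log-convex. So is $\operatorname{tr}(A\Sigma^{-1}A)$, as a sum of such terms. The factor $(\det\Sigma)^{-1/2}$ is strictly log-convex, so the second term of $\Phi$ is strictly convex. The first term is convex.

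*(ii)* Take a non-zero $Q\succeq0$ with $F_p(Q)=0$, and put $P=(\lambda Q+\eta I)^{1/2}$. Then
$$J_K(P)\le C\eta^2+\frac{C}{\eta\det P}.$$
Theorem 1 gives $\limsup_n n^{4/(d+6)}R_n^*\le J_K(P)$. Letting $\lambda\to\infty$ and then $\eta\to0$ completes the proof. ∎

## References

- B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery. Products of polynomials in many variables. *J. Number Theory*, 36:219–245, 1990.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. E. Chacón and J. Fernández Serrano. Mode-based estimation of the center of symmetry. arXiv:2406.08241, 2024.
- H. Chernoff. Estimation of the mode. *Ann. Inst. Statist. Math.*, 16:31–41, 1964.
- L. Devroye and G. Lugosi. Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II*. Birkhäuser, 2000.
- W. F. Eddy. Optimum kernel estimators of the mode. *Ann. Statist.*, 8:870–882, 1980.
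- T. Gasser, H.-G. Müller, and V. Mammitzsch. Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B*, 47:238–252, 1985.
- H. Gluck. The converse to the four vertex theorem. *Enseign. Math.*, 17:295–309, 1971.
- B. L. Granovsky and H.-G. Müller. Optimizing kernel methods: a unifying variational principle. *Int. Statist. Rev.*, 59:373–388, 1991.
- M. L. Hazelton. Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.*, 38:305–309, 1998.
- E. Lutwak, S. Lv, D. Yang, and G. Zhang. Extensions of Fisher information and Stam's inequality. *IEEE Trans. Inform. Theory*, 58:1319–1327, 2012.
- J. Milnor. *Morse Theory*. Princeton University Press, 1963.
- A. Mokkadem and M. Pelletier. The law of the iterated logarithm for the multivariate kernel mode estimator. *ESAIM Probab. Stat.*, 7:1–21, 2003.
- E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.*, 33:1065–1076, 1962.
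- J. P. Romano. On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.*, 16:629–647, 1988.
- S. R. Sain and D. W. Scott. Zero-bias locally adaptive density estimators. *Scand. J. Statist.*, 29:441–460, 2002.
- M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, 60:172–193, 2017.
- S. Tabachnikov. Converse Sturm–Hurwitz–Kellogg theorem and related results. arXiv:0710.5902, 2007.
- G. R. Terrell and D. W. Scott. Variable kernel density estimation. *Ann. Statist.*, 20:1236–1265, 1992.
- A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.*, 26:31–37, 1990.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- R. Yamasaki and T. Tanaka. Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046, 2023.
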